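\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}^{2}}
\newcommand{\D}{\operatorname{D}_{f}}
\newcommand{\CC}{\overleftarrow{CC}_{f}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Id}{\operatorname{Id}}
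\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily Bregman circumcenters: uniqueness and quadrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A finite set has at most one Euclidean circumcenter, but it may have a whole segment of backward Bregman circumcenters. We determine the kernels for which this never happens. In a Hilbert space of dimension at least three, they are exactly the functions whose graph lies on a quadric. For every other kernel, each interior point of the domain, with at most one exception, lies on a segment of circumcenters of some tetrahedron. We characterize the exceptional point, and we show that the quadric kernels are also the only ones whose circumcenters are stable under perturbation. Only differentiability and strict convexity are assumed. Examples show that every case occurs.
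\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 52A41, 90C25; Secondary 52A20, 51B10.

\noindent{\bfseries Keywords:}
Bregman distance, Legendre function, backward Bregman circumcenter, rigid point, homothetic ellipsoids, quadric.
}

\section{Introduction}

The circumcenter of a finite set is the point of its affine hull that is equidistant from its elements. It has served to accelerate projection and reflection methods since \cite{BBS}. It is unique whenever it exists, and it varies continuously with the vertices of a simplex \cite[Proposition~3.3 and Corollary~7.2]{BOW}. Ouyang and Wang \cite{OW} introduced four analogues for the Bregman distance of a convex kernel $f$, and Ouyang \cite{O} built iterative methods on this work. The two pseudo-circumcenters are unique for Legendre kernels \cite[Lemmas~3.4 and~4.4]{OW}, and so is the forward circumcenter, by a short monotonicity argument. The backward circumcenter is different. It is given by a nonsymmetric linear system \cite[Proposition~3.6]{OW}, and the question of its uniqueness is not raised in \cite{OW}.

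Uniqueness can in fact fail. Under the Kullback--Leibler divergence, the four affinely independent points
\[
(1,4,4),\quad (4,1,4),\quad (2,2,2),\quad (2,2,8)
\]
have every point $(t,t,3/\ln 2)$ with $t\geq0$ as a backward circumcenter. So we ask: for which kernels, and at which points, is a backward Bregman circumcenter necessarily unique?

\emph{We answer both parts of this question. Call an interior point of the domain rigid if it is never one of several backward circumcenters of a finite set. In dimension at least three, a kernel has no rigid point, has exactly one, or has only rigid points. The last case occurs precisely when its graph lies on a quadric.}

The main results are these:
\begin{itemize}
\item[\textbf{R1:}] Theorem~\ref{t:rigid} shows that $x$ is rigid if and only if $\nabla f$ carries the Bregman spheres centered at $x$ into homothetic ellipsoids. Rigidity can be tested on four-point sets.
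\item[\textbf{R2:}] Theorem~\ref{t:main} shows that two rigid points force the graph of $f$ onto a quadric, and that this is equivalent to uniqueness for all finite sets.
\item[\textbf{R3:}] Theorem~\ref{t:stable} shows that the same kernels are the only ones for which interior circumcenters of simplices persist under small perturbations, and the only ones for which they vary continuously.
\end{itemize}

The closest geometric results that we know characterize ellipsoids and quadrics by flat shadow boundaries, by homothetic parallel sections, or by flat intersections of translates. They go back to Blaschke, Kubota and Goodey; see \cite{JMM} for localized versions, which use an open set of directions, and \cite{Soltan} for unbounded convex sets. Alonso and Mart\'{\i}n \cite{AM} study convex bodies with two sheaves of elliptic sections, and our Proposition~\ref{p:two} is close in spirit to their work. In our problem no section is known beforehand to be elliptic, and the main task is to derive this from uniqueness at a single center. We do so by stereographic projection, an idea familiar from the proof that isomorphisms of ovoidal M\"obius geometries come from collineations (see \cite{Maurer}). We also use the lifting of Bregman spheres to hyperplane sections, as in \cite{BNN}.

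Section~\ref{s:prelim} fixes the setting and settles dimensions one and two. Section~\ref{s:spheres} studies a single Bregman sphere, Section~\ref{s:rigid} all spheres with one center, and Section~\ref{s:quadrics} the spheres with two different centers. Section~\ref{s:examples} compares concrete kernels, and Section~\ref{s:conclusions} contains closing remarks.

\section{Preliminaries}\label{s:prelim}

This section collects the definitions and the auxiliary results that the proofs need.

\subsection*{Notation}
Let $\HH$ be a real Hilbert space and let $f:\HH\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous and convex, with conjugate $f^*$. Our standing assumption is that
\[
\boxed{\ U:=\inte\dom f\neq\varnothing,\ \text{ and } f \text{ is G\^ateaux differentiable and strictly convex on } U.\ }
\]
Every Legendre function satisfies it. For $q\in U$ we abbreviate $q^*:=\nabla f(q)$. A \emph{tetrahedron} is a set of four affinely independent points of $U$. An operator $A$ is \emph{positive definite} if it is bounded, linear and self-adjoint with $\innp{Au,u}>0$ for $u\neq0$; then $\norm{u}_A:=\sqrt{\innp{Au,u}}$. A \emph{cone} is a set invariant under multiplication by positive scalars. The real projective plane is $\PP$, and $[u]\in\PP$ is the line spanned by $u\in\R^3\smallsetminus\{0\}$.

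\subsection*{Bregman circumcenters}
For $x\in\dom f$ and $q\in U$, the \emph{Bregman distance} is $\D(x,q):=f(x)-f(q)-\innp{q^*,x-q}$. It is positive unless $x=q$, and
\begin{equation}\label{e:diff}
\D(z,q)-\D(x,q)=f(z)-f(x)-\innp{q^*,z-x}.
\end{equation}

\begin{definition}[{\cite[Definition~3.5]{OW}}]
The set of \emph{backward Bregman circumcenters} of a nonempty finite set $S\subseteq U$ is
\[
\boxed{\ \CC(S):=\{x\in\aff S\cap\dom f : \D(x,\cdot)\text{ is constant on }S\}.\ }
\]
\end{definition}

From now on, ``circumcenter'' means backward Bregman circumcenter. If $x\in\CC(S)$, then \eqref{e:diff} gives
\begin{equation}\label{e:CC}
\CC(S)=\{z\in\aff S\cap\dom f : q\mapsto\innp{q^*,z-x}\text{ is constant on }S\}.
\end{equation}
Thus $\CC(S)$ is convex, and two circumcenters give a segment of them.

The forward notion, in which $y\in\aff S\cap U$ and $\D(\cdot,y)$ is constant on $S$, raises no uniqueness question. For two such points $y_1,y_2$, the function $\innp{y_1^*-y_2^*,\cdot}$ is constant on $S$, hence on $\aff S$. So $\innp{y_1^*-y_2^*,y_1-y_2}=0$ and $y_1=y_2$.

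\begin{definition}
A point $x\in U$ is \emph{rigid} if $\CC(S)=\{x\}$ for every finite set $S\subseteq U$ with $x\in\CC(S)$. The set of rigid points is denoted by $R_f$.
\end{definition}

We use two reductions freely. First, by translating and subtracting an affine function, we may move any point of $U$ to the origin and arrange that $f(0)=0$ and $\nabla f(0)=0$. We then call $f$ \emph{normalized}. Second, we may restrict $f$ to a finite-dimensional affine subspace $V$ that meets $U$, and give $V$ any inner product. The restriction satisfies the standing assumption with $U\cap V$ in place of $U$, and Bregman distances and circumcenters within $V$ do not change.

\begin{lemma}\label{l:dual}
Suppose that $\HH=\R^n$. Then $\nabla f$ is a homeomorphism from $U$ onto an open set $U^*$, and $f^*$ is $C^1$ on $U^*$ with $\nabla f^*(q^*)=q$.
\end{lemma}
\begin{proof}
The map $\nabla f$ is continuous and injective, so invariance of domain applies. The convex set $\partial f^*(q^*)$ meets the open set $U$ only at $q$, and therefore equals $\{q\}$.
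\end{proof}

When $\HH=\R^n$, define vectors in $\R^{n+2}$ by
\[
\xi(x):=(1,x,f(x)),\qquad \eta(q):=(f^*(q^*),-q^*,1),\qquad\text{so that}\quad\innp{\xi(x),\eta(q)}=\D(x,q).
\]

\begin{proposition}\label{p:dim}
Suppose that $\aff S=\HH=\R^n$ and $\CC(S)\neq\varnothing$. Then
\[
\dim\CC(S)\leq n+1-\rank\eta(S)\leq\max\{0,n-2\}.
\]
Consequently, in any $\HH$, a coplanar set has at most one circumcenter.
\end{proposition}
\begin{proof}
If $x\in\CC(S)$ has common distance $r$, then $(1,x,f(x)-r)$ is orthogonal to $\eta(S)$. Affinely independent points $x$ give linearly independent vectors, which proves the first inequality. For two or three distinct points $q_i$, the matrix $(\innp{\xi(q_i),\eta(q_j)})$ has zero diagonal and positive entries elsewhere, so it is invertible. Hence $\rank\eta(S)\geq\min\{3,n+1\}$.
\end{proof}

\subsection*{Auxiliary results}

\begin{fact}[{\cite[Theorem~3]{Shiffman}; see also \cite[Theorem~5.6]{AS}}]\label{f:proj}
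Let $O\subseteq\PP$ be nonempty and open. A continuous injective map $F:O\to\PP$ that sends collinear points to collinear points is the restriction of a projective transformation.
\end{fact}

The references assume that $O$ is connected, but the general case follows. If $F$ agrees with a projective transformation $T$ on a disc, then every $z\in O$ lies on two distinct lines $L_1,L_2$ that meet the disc, and so $F(z)\in TL_1\cap TL_2=\{Tz\}$.

\begin{fact}\label{f:borel}
Borel measurable linear functionals and quadratic forms on $\HH$ are continuous.
\end{fact}

For linear functionals, apply \cite[Theorem~9.10]{Kechris} on closed separable subspaces. For quadratic forms, polarize and use the uniform boundedness principle.

\begin{lemma}\label{l:sphere}
Let $k\geq2$. A polynomial of degree at most two on $\R^k$ that vanishes on a nonempty relatively open subset of the unit sphere is a scalar multiple of $\norm{\cdot}^2-1$. In particular, $\norm{\cdot}$ is not linear on any nonempty open cone.
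\end{lemma}
\begin{proof}
By analyticity, the polynomial vanishes on the whole sphere. So do its odd and even parts, and the claim follows by homogeneity.
\end{proof}

\section{Bregman spheres}\label{s:spheres}

In this section $\HH=\R^n$ with $n\geq2$, and $f$ is normalized. For $r>0$, set
\begin{equation}\label{e:defs}
\boxed{\ \Sigma_r:=\{q\in U:\D(0,q)=r\},\quad \Omega_r:=\bigcup_{t>0}t\Sigma_r,\quad h_r(u):=\inf_{s>0}\frac{r+f(su)}{s}.\ }
\end{equation}
The positively homogeneous function $h_r$ is the approximate directional derivative of $f$ at $0$, that is, the support function of the $r$-subdifferential $\partial_rf(0)$; see \cite[Chapter~XI]{HUL}. A dot denotes differentiation with respect to $r$.

\subsection*{Radial description}

\begin{lemma}\label{l:radial}
Let $r>0$.
\begin{enumerate}
\item\label{l:radial:s} For $u\in\Omega_r$ there is exactly one $s(r,u)>0$ with $s(r,u)u\in\Sigma_r$. The set $\{(r,u):u\in\Omega_r\}$ is open, and $s$ is continuous on it. The cones $\Omega_r$ shrink as $r$ grows, and $\Omega_r=\R^n\smallsetminus\{0\}$ for small $r$.
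\item\label{l:radial:exp} If $p,q\in\Sigma_r$ are distinct, then $\innp{q^*-p^*,q}>0$. Hence no three distinct points of $\Sigma_r^*:=\nabla f(\Sigma_r)$ are collinear.
\item\label{l:radial:h} If $q\in\Sigma_r$, then $h_r(q)=\innp{q^*,q}$, and $\nabla h_r(q)=q^*$ whenever $h_r$ is differentiable at $q$. Hence $h_r$ is not linear on any nonempty open subcone of $\Omega_r$.
\item\label{l:radial:dot} If $u\in\Omega_r$, then $\dot h_r(u)=1/s(r,u)$. In particular, $\dot h_r=1$ on $\Sigma_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:radial:s}: The continuous function $\D(0,\cdot)$ vanishes at $0$. It increases strictly along rays, because for $u\neq0$ and $0\leq s<t$ with $tu\in U$,
\[
\D(0,tu)-\D(0,su)=\D(su,tu)+s\innp{(tu)^*-(su)^*,u}>0.
\]
All claims follow from the intermediate value theorem. For the last one, take $r$ below the minimum of $\D(0,\cdot)$ on a small Euclidean sphere about $0$.

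\ref{l:radial:exp}\&\ref{l:radial:h}: By \eqref{e:diff},
\[
(\forall p\in\Sigma_r)(\forall z\in\dom f)\qquad r+f(z)=\innp{p^*,z}+\D(z,p).
\]
Taking $z=q$ gives $\innp{q^*-p^*,q}=\D(q,p)>0$. So $q^*$ is the only maximizer of $\innp{\cdot,q}$ on $\Sigma_r^*$, and it cannot lie between two other points of $\Sigma_r^*$. The same identity shows that $h_r\geq\innp{q^*,\cdot}$, with equality at $q$. This gives \ref{l:radial:h}, since $\nabla f$ is injective.

\ref{l:radial:dot}: By the identity above, the infimum defining $h_r(u)$ is attained at $s(r,u)$. Hence, for $r'$ near $r$,
\[
\frac{r'-r}{s(r',u)}\leq h_{r'}(u)-h_r(u)\leq\frac{r'-r}{s(r,u)}.\qedhere
\]
\end{proof}

Radial projection is thus a homeomorphism from $\Sigma_r$ onto an open subset of the unit sphere. In particular,
\begin{equation}\label{e:nonflat}
\text{no nonempty open subset of $\Sigma_r$ lies in a hyperplane through $0$.}
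\end{equation}
By Lemma~\ref{l:dual}, $\Sigma_r^*=\{y\in U^*:f^*(y)=r\}$ is a $C^1$ hypersurface with normal vector $q$ at $q^*$. It need not be compact or connected.

\subsection*{Spheres on which coplanarity is preserved}
Now let $n=3$, and consider the condition
\begin{equation}\label{e:P}
\text{any four points of $\Sigma_r$ whose gradients are coplanar are themselves coplanar.}
\end{equation}

\begin{theorem}\label{t:sphere}
Suppose that \eqref{e:P} holds and that $\Sigma_r$ does not lie in a plane. Then there are a symmetric matrix $B$, a vector $b$ and an affine function $\ell$ such that
\begin{equation}\label{e:projective}
(\forall q\in\Sigma_r)\qquad \ell(q^*)\neq0\quad\text{and}\quad\ell(q^*)\,q=Bq^*+b.
\end{equation}
\end{theorem}
\begin{proof}
Write $\Sigma:=\Sigma_r$. For $a\in\Sigma$, define
\[
\sigma_a:\Sigma\smallsetminus\{a\}\to\PP:q\mapsto[q^*-a^*].
\]
This map is continuous, and it is injective by Lemma~\ref{l:radial}\ref{l:radial:exp}. By invariance of domain, it is a homeomorphism onto an open set. By \eqref{e:P}, three points whose images under $\sigma_a$ are collinear are coplanar with $a$.

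\emph{Step 1: no nonempty open set $O\subseteq\Sigma$ lies in a plane $\Pi$.}
Suppose otherwise, and fix distinct $a,a'\in O$. The set $\sigma_a(\Sigma\smallsetminus\Pi)$ is nonempty and open. So the lines joining its points to $\sigma_a(a')$ cover $\sigma_a(O')$ for some nonempty open set $O'\subseteq O\smallsetminus\{a\}$. For each $q\in O'$ there is therefore $p\in\Sigma\smallsetminus\Pi$ with
\[
q\in\aff\{a,a',p\}\cap\Pi=\aff\{a,a'\}.
\]
Thus $O'$ lies in a line, contrary to \eqref{e:nonflat}.

\emph{Step 2: no three distinct points $a,a',a''\in\Sigma$ lie on a line $L$.}
Suppose otherwise, and take the affine chart of $\PP$ whose line at infinity joins $\sigma_a(a')$ and $\sigma_a(a'')$. The nonempty open set $\sigma_a(\Sigma\smallsetminus L)$ contains an open parallelogram whose sides point toward these two points. If $\sigma_a(p)$ and $\sigma_a(q)$ lie in it on a segment parallel to a side, then $\aff(L\cup\{p\})=\aff(L\cup\{q\})$. Hence the preimage of the parallelogram lies in one plane, contrary to Step~1.

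\emph{Step 3: formula \eqref{e:projective} holds for some matrix $B$.}
By Step~2, the continuous map $\sigma_a(q)\mapsto[q-a]$ is injective, and it preserves collinearity. By Fact~\ref{f:proj}, there is an invertible matrix $T_a$ with
\[
(\forall q\in\Sigma\smallsetminus\{a\})\qquad[q-a]=[T_a(q^*-a^*)].
\]
Choose affinely independent points $a_0,\dots,a_3\in\Sigma$. Their gradients are affinely independent by \eqref{e:P}. Let $\lambda_i(q)$ be the barycentric coordinates of $q$ with respect to the $a_i$, and $\mu_i(q)$ those of $q^*$ with respect to the $a_i^*$. For $i\neq k$ we have $T_{a_k}(a_i^*-a_k^*)=t_{ki}(a_i-a_k)$ with $t_{ki}\neq0$. So for $q\neq a_k$, the vector $(\lambda_i(q))_{i\neq k}$ is a nonzero multiple of $(t_{ki}\mu_i(q))_{i\neq k}$.

The set $\Sigma'$ where no $\mu_i$ vanishes is dense in $\Sigma$, because $\sigma_{a_k}$ maps the zeros of $\mu_i$ into a line when $k\neq i$. On $\Sigma'$, the ratio of $\lambda_i/\mu_i$ to $\lambda_j/\mu_j$ is the constant $t_{ki}/t_{kj}$, for any $k\notin\{i,j\}$. Hence there are nonzero constants $t_0,\dots,t_3$ such that $(t_i\mu_i)_i$ is proportional to $(\lambda_i)_i$ on $\Sigma'$. As the $\lambda_i$ sum to $1$, we get
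\[
\Big(\sum_it_i\mu_i\Big)\lambda_j=t_j\mu_j\qquad(j=0,\dots,3)
\]
on $\Sigma'$, and by continuity on $\Sigma$. The sum in parentheses never vanishes, since the $\mu_j$ sum to $1$. The $\mu_j$ are affine functions of $q^*$, so multiplying by $a_j$ and summing over $j$ gives \eqref{e:projective}.

\emph{Step 4: $B$ is symmetric.}
The field $y\mapsto By+b$ is normal to the $C^1$ surface $\Sigma_r^*$, so its circulation along closed curves in that surface is zero. Its curl is a constant vector $v$. By Stokes' theorem, the flux of $v$ through every small disc in $\Sigma_r^*$ is zero. Hence $\innp{v,q}=0$ for all $q\in\Sigma$, and $v=0$ by \eqref{e:nonflat}.
\end{proof}

\begin{corollary}\label{c:flat}
Suppose that \eqref{e:P} holds.
\begin{enumerate}
\item\label{c:flat:ode} For every nonempty open convex cone $C\subseteq\Omega_r$, there is $\kappa\in\R$ such that $\dot h_r-\kappa h_r$ is linear on $C$.
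\item\label{c:flat:small} If $\Omega_r=\R^3\smallsetminus\{0\}$, then $h_r=\innp{c,\cdot}+\norm{\cdot}_A$ for a vector $c$ and a positive definite $A$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\Sigma_r\neq\varnothing$ lies in a plane, then by \eqref{e:nonflat} the plane has an equation $\innp{\beta,\cdot}=1$. So $\dot h_r=\innp{\beta,\cdot}$ on $\Omega_r$. This gives \ref{c:flat:ode}, and the hypothesis of \ref{c:flat:small} fails. We may therefore assume \eqref{e:projective}. The function $\innp{By,y}+2\innp{b,y}$ has its gradient normal to $\Sigma_r^*$, so it is locally constant on $\Sigma_r^*$.

\ref{c:flat:ode}: Let $\gamma$ be its value on the connected set $\nabla f(\Sigma_r\cap C)$. For $q\in\Sigma_r\cap C$,
\[
\ell(q^*)\dot h_r(q)=\ell(q^*),\qquad \ell(q^*)h_r(q)=\gamma-\innp{b,q^*},\qquad \ell(q^*)q=Bq^*+b.
\]
The affine functions of $q^*$ form a space of dimension four. So $\dot h_r$, $h_r$ and the three coordinate functions are linearly dependent on $\Sigma_r\cap C$, and by homogeneity on $C$. The last four of these functions are independent on $C$ by Lemma~\ref{l:radial}\ref{l:radial:h}.

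\ref{c:flat:small}: Here $\Sigma_r^*$ is a topological sphere, so we may assume that $\ell>0$ on it. For distinct $p,q\in\Sigma_r$,
\[
\innp{B(q^*-p^*),q^*-p^*}=\ell(q^*)\innp{q^*-p^*,q}+\ell(p^*)\innp{p^*-q^*,p}>0.
\]
A sphere does not embed in a plane, so $\Sigma_r^*$ has a chord in every direction. Hence $B$ is positive definite. With $c:=-B^{-1}b$, the function $\norm{y-c}_B$ equals a constant $\delta>0$ on $\Sigma_r^*$. Each $q\in\Sigma_r$ is a positive multiple of $B(q^*-c)$, and so $h_r(q)=\innp{q^*,q}=\innp{c,q}+\delta\norm{q}_{B^{-1}}$.
\end{proof}

\section{Rigid points}\label{s:rigid}

We now let the radius vary. Corollary~\ref{c:flat}\ref{c:flat:ode} is a differential equation that carries the shape of the small spheres to all the others.

\subsection*{Concentric spheres in dimension three}

\begin{proposition}\label{p:concentric}
Suppose that $\HH=\R^3$, that $f$ is normalized, and that \eqref{e:P} holds for every $r>0$. Then there is a Euclidean norm $N$ such that, whenever $\Sigma_r\neq\varnothing$,
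\[
h_r=\innp{c(r),\cdot}+\rho(r)N\quad\text{on }\Omega_r
\]
for some $c(r)\in\R^3$ and $\rho(r)>0$.
\end{proposition}
\begin{proof}
Fix $r_0$ with $\Omega_{r_0}=\R^3\smallsetminus\{0\}$. By Corollary~\ref{c:flat}\ref{c:flat:small}, $h_{r_0}$ is a linear function plus a Euclidean norm $N$. Neither \eqref{e:defs} nor \eqref{e:P} depends on the inner product, so we may assume that $N=\norm{\cdot}$.

Let $r_1\neq r_0$, let $J$ be the closed interval between $r_0$ and $r_1$, and let $C\subseteq\Omega_{r_1}$ be a nonempty open convex cone. For $r\in J$ we have $C\subseteq\Omega_r$, so Corollary~\ref{c:flat}\ref{c:flat:ode} provides a number $\kappa(r)$. Consider the functionals $\Lambda g:=\sum_j\alpha_jg(u_j)$, where the sum is finite, $u_j\in C$ and $\sum_j\alpha_ju_j=0$. A function is linear on $C$ exactly when all of them annihilate it. Thus
\[
\frac{d}{dr}\Lambda h_r=\kappa(r)\Lambda h_r .
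\]
Each $\Lambda h_r$ is $C^1$ in $r$, and for each $r$ some $\Lambda h_r$ is nonzero. So $\kappa$ is continuous, and $\Lambda h_r=\rho_C(r)\Lambda N$ with $\rho_C(r):=\exp\int_{r_0}^r\kappa$. Therefore
\[
(\forall r\in J)\qquad h_r=\innp{c_C(r),\cdot}+\rho_C(r)\norm{\cdot}\quad\text{on }C.
\]
Evaluation on a basis contained in $C$ shows that $c_C$ is $C^1$ as well.

The cones $C$ cover $\Omega_{r_1}$, and $c_C(r_0)$ and $\rho_C(r_0)$ do not depend on $C$. So it remains to show that $\dot c_C$ and $\rho_C\dot\rho_C$ do not depend on $C$. Fix $r\in J$. For a unit vector $u\in C$ and $q:=s(r,u)u$, Lemma~\ref{l:radial} gives
\begin{equation}\label{e:param}
q^*=c_C+\rho_Cu,\qquad 1/\norm{q}=\innp{\dot c_C,u}+\dot\rho_C.
\end{equation}
If $\Sigma_r$ lies in a plane $\innp{\beta,\cdot}=1$, then $\dot c_C=\beta$ and $\dot\rho_C=0$ by Lemma~\ref{l:sphere}.

Otherwise take $B,b,\ell$ from Theorem~\ref{t:sphere}; they do not depend on $C$. The cross product $u\times(\rho_CBu+Bc_C+b)$ vanishes for unit vectors $u\in C$ and for $u=0$. By Lemma~\ref{l:sphere}, it vanishes identically. So $Bc_C+b=0$ and $B$ is a multiple of $\Id$. The multiple is nonzero by \eqref{e:projective}, and we rescale $(B,b,\ell)$ so that $B=\Id$. Then $c_C=-b$ and $\ell(q^*)=\rho_C/\norm{q}$. By \eqref{e:param}, this reads
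\[
\ell(-b)+\rho_C\innp{\nabla\ell,u}=\rho_C\dot\rho_C+\rho_C\innp{\dot c_C,u}.
\]
Lemma~\ref{l:sphere} now yields $\dot c_C=\nabla\ell$ and $\rho_C\dot\rho_C=\ell(-b)$, as required.
\end{proof}

\subsection*{Characterization of rigid points}

\begin{theorem}\label{t:rigid}
Suppose that $3\leq\dim\HH\leq\infty$, and let $x\in U$. The following are equivalent.
\begin{enumerate}
\item\label{t:rigid:1} $x$ is rigid.
\item\label{t:rigid:2} $\CC(S)=\{x\}$ for every tetrahedron $S$ with $x\in\CC(S)$.
\item\label{t:rigid:3} There are a positive definite operator $A$, vectors $c(r)\in\HH$ and numbers $\rho(r)>0$ such that
\begin{equation}\label{e:ellipsoids}
(\forall q\in U\smallsetminus\{x\})\qquad \nabla f(q)=c(r)+\rho(r)\frac{A(q-x)}{\norm{q-x}_A},\quad\text{where } r=\D(x,q).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Assume that $x=0$ and that $f$ is normalized. The definitions \eqref{e:defs} make sense in $\HH$ and commute with restriction to linear subspaces. Each $h_r$ is sublinear, positive away from $0$ and majorized by $r+f$; in particular, it is continuous.

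\ref{t:rigid:1}$\Rightarrow$\ref{t:rigid:2}: Tetrahedra are finite sets.

\ref{t:rigid:2}$\Rightarrow$\ref{t:rigid:3}: Below, $V$ ranges over the three-dimensional linear subspaces. Each $f|_V$ satisfies \eqref{e:P} for all $r$. Otherwise there would be a tetrahedron $S\subseteq\Sigma_r\cap V$ and a small vector $z\in V\smallsetminus\{0\}$ with $\innp{q^*,z}$ constant on $S$, and \eqref{e:CC} would give $\{0,z\}\subseteq\CC(S)$. So Proposition~\ref{p:concentric} provides $N_V$, $c_V$ and $\rho_V$.

Fix $e\neq0$ and set
\[
N(u):=\lim_{k\to\infty}\frac{h_{1/k}(u)+h_{1/k}(-u)}{h_{1/k}(e)+h_{1/k}(-e)}.
\]
If $V$ contains $u$ and $e$, the quotient eventually equals $N_V(u)/N_V(e)$, so the limit exists. In the same way, $N(u)/N(v)=N_V(u)/N_V(v)$ for every $V$ and all nonzero $u,v\in V$. After rescaling, we may thus assume that $N_V=N|_V$ for every $V$. Then $N^2$ is a Borel quadratic form, and Fact~\ref{f:borel} gives $N=\norm{\cdot}_A$ with $A$ positive definite.

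Fix $r$ with $\Sigma_r\neq\varnothing$. If $V$ and $V'$ share a two-dimensional subspace $P$ that meets $\Sigma_r$, then $(\rho_V(r)-\rho_{V'}(r))N$ is linear on the open cone $\Omega_r\cap P$ of $P$. So $\rho_V(r)=\rho_{V'}(r)$ by Lemma~\ref{l:sphere}. In general, let $p\in V\cap\Sigma_r$ and $q\in V'\cap\Sigma_r$. Choose two-dimensional subspaces with $p\in P\subseteq V$, $q\in P'\subseteq V'$ and $p,q\in P''$, and three-dimensional subspaces $V_1\supseteq P+P''$ and $V_2\supseteq P''+P'$. The chain $V,V_1,V_2,V'$ shows that $\rho_V(r)=\rho_{V'}(r)=:\rho(r)$.

Finally, let $p,q\in\Sigma_r$ and $v\in\HH$, and choose $V$ containing all three. By Lemma~\ref{l:radial}\ref{l:radial:h},
\[
\Big\langle q^*-\rho(r)\frac{Aq}{\norm{q}_A},v\Big\rangle=\innp{c_V(r),v}=\Big\langle p^*-\rho(r)\frac{Ap}{\norm{p}_A},v\Big\rangle .
\]
So $q^*-\rho(r)Aq/\norm{q}_A$ is constant on $\Sigma_r$, which is \eqref{e:ellipsoids}.

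\ref{t:rigid:3}$\Rightarrow$\ref{t:rigid:1}: Let $0\in\CC(S)$. By Proposition~\ref{p:dim}, we may assume that the linear subspace $\aff S$ has dimension at least three. Then $S\subseteq\Sigma_r$ for some $r>0$. Pair \eqref{e:ellipsoids} with $q$ and pass to $\aff S$ with the inner product $\innp{A\cdot,\cdot}$. After renaming $c$, we obtain
\[
(\forall r'>0)\qquad h_{r'}=\innp{c(r'),\cdot}+\rho(r')\norm{\cdot}\quad\text{on }\Omega_{r'}.
\]
The norm and the coordinate functions are linearly independent on $\Omega_r$, hence on some finite subset of it. This subset stays in $\Omega_{r'}$ for $r'$ near $r$, so $c$ and $\rho$ are differentiable at $r$. By Lemma~\ref{l:radial},
\[
(\forall q\in S)\qquad q^*=c+\rho\,q/\norm{q}\quad\text{and}\quad\innp{\dot c,q}+\dot\rho\norm{q}=1.
\]
Let $z\in\CC(S)$. By \eqref{e:CC}, there is $\mu\in\R$ with $\innp{z,q}=\mu\norm{q}$ for all $q\in S$. Hence $\innp{\mu\dot c+\dot\rho z,\cdot}=\mu$ on $S$, and therefore on $\aff S$, which contains $0$. So $\mu=0$. Thus $z$ is orthogonal to $\aff S$, and $z=0$.
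\end{proof}

If $f$ is a Legendre function on $\R^n$ and $\dom f^*$ is open, then \eqref{e:ellipsoids} says that the approximate subdifferentials $\partial_rf(x)$, $r>0$, are homothetic solid ellipsoids.

\section{Uniqueness and quadrics}\label{s:quadrics}

\begin{definition}
The function $f$ is of \emph{quadric type} if there is a nonzero continuous polynomial $Q$ of degree at most two on $\HH\times\R$ such that
\[
\boxed{\ (\forall q\in U)\quad Q(q,f(q))=0.\ }
\]
\end{definition}

On $\R^n$, this means that $\innp{M\xi,\xi}=0$ on $U$ for some nonzero symmetric matrix $M$.

\subsection*{Two rigid points}
The next lemma is the classical polarity of a quadric, written in Bregman notation.

\begin{lemma}\label{l:polar}
Suppose that $\HH=\R^n$. Let $O\subseteq U$ be nonempty and open, and let $M\neq0$ be a symmetric matrix with $\innp{M\xi,\xi}=0$ on $O$. Then $M$ is invertible and unique up to a scalar factor, and $M\xi=\omega\eta$ on $O$ for a nowhere vanishing function $\omega$. Consequently, $\innp{M^{-1}\eta,\eta}=0$ on $O$. The same holds with $\xi$ and $\eta$ interchanged.
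\end{lemma}
\begin{proof}
The sets $\xi(O)$ and $\eta(O)$ both span $\R^{n+2}$, because $f$ is not affine on $O$ and $f^*$ is not affine on $\nabla f(O)$. The vector $\xi(q)$ and its $n$ partial derivatives span $\{\eta(q)\}^\perp$, and $M\xi(q)$ is orthogonal to all of them. So $M\xi(q)=\omega(q)\eta(q)$. By the symmetry of $M$,
\begin{equation}\label{e:sym}
(\forall p,q\in O)\qquad\omega(q)\D(p,q)=\innp{M\xi(p),\xi(q)}=\omega(p)\D(q,p).
\end{equation}
Hence $\omega$, and with it $M$, is determined by the value of $\omega$ at any one point. This gives uniqueness and shows that $\omega$ has no zero. The range of $M$ therefore contains $\eta(O)$, so $M$ is invertible. To interchange $\xi$ and $\eta$, differentiate $\eta$ with respect to $q^*$, using Lemma~\ref{l:dual}.
\end{proof}

\begin{proposition}\label{p:two}
Suppose that $\HH=\R^n$ with $n\geq3$, and that $x_1\neq x_2$ are rigid. Then $f$ is of quadric type.
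\end{proposition}
\begin{proof}
Let $A_i,c_i,\rho_i$ be given by \eqref{e:ellipsoids} at $x_i$. Put $L:=\aff\{x_1,x_2\}$ and $W:=\{x_2-x_1\}^\perp$. On the space of pairs $(y,\tau)\in\R^n\times\R$ we use the affine coordinates
\[
s:=\tau+f(x_1)-\innp{x_1,y},\qquad t:=\tau+f(x_2)-\innp{x_2,y},\qquad w:=P_Wy,
\]
where $P_W$ is the orthogonal projector. Then $y=w+y_0(s,t)$ with $y_0$ affine. At the point $(q^*,f^*(q^*))$ we have $s=\D(x_1,q)$ and $t=\D(x_2,q)$. So for $q\in U\smallsetminus L$, both functions
\[
F_1(s,t,w):=\norm{y-c_1(s)}^2_{A_1^{-1}}-\rho_1(s)^2,\qquad
F_2(s,t,w):=\norm{y-c_2(t)}^2_{A_2^{-1}}-\rho_2(t)^2
\]
vanish at that point.

The $C^1$ map $\pi:q^*\mapsto(\D(x_1,q),\D(x_2,q))$ is a submersion on $\nabla f(U\smallsetminus L)$, since its components have the independent gradients $q-x_1$ and $q-x_2$. Fix $\bar q\in U\smallsetminus L$ and an open rectangle $I\times J$ about $\pi(\bar q^*)$ in the image of $\pi$. For $(s,t)\in I\times J$, the fiber of $\pi$ gives a nonempty $C^1$ hypersurface of $W$ on which $F_1(s,t,\cdot)$ and $F_2(s,t,\cdot)$ vanish. As $\dim W\geq2$, the zero set of $F_1(s,t,\cdot)$ is an ellipsoid, and this hypersurface is open in it. By Lemma~\ref{l:sphere}, $F_2(s,t,\cdot)=\lambda F_1(s,t,\cdot)$. Comparing the terms quadratic in $w$ shows that $\lambda$ is positive and independent of $(s,t)$.

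On $I\times J\times W$, set $F:=\lambda F_1=F_2$. Introduce the quadratic polynomials $\Phi_1:=\lambda\norm{y}^2_{A_1^{-1}}$ and $\Phi_2:=\norm{y}^2_{A_2^{-1}}$ in $(s,t,w)$. Then $F-\Phi_1$ is affine in $(t,w)$ for fixed $s$, and $F-\Phi_2$ is affine in $(s,w)$ for fixed $t$. Choose $t_0\neq t_1$ in $J$. The function
\[
\phi_k(s,w):=(F-\Phi_1)(s,t_k,w)
\]
differs from $(\Phi_2-\Phi_1)(s,t_k,w)$ by an affine function. So $\phi_0$ is a polynomial of degree at most two, and $\phi_1-\phi_0$ is affine. Interpolating in $t$, we find that
\[
F=\Phi_1+\phi_0+\frac{t-t_0}{t_1-t_0}(\phi_1-\phi_0)
\]
is a polynomial of degree at most two. It is nonzero, and it vanishes on the graph of $f^*$ near $\bar q^*$.

Thus $\innp{M_{\bar q}\,\eta,\eta}=0$ near $\bar q$ for a symmetric matrix $M_{\bar q}\neq0$. By Lemma~\ref{l:polar}, the line $\R M_{\bar q}$ is locally constant in $\bar q$. Since $n\geq3$, the set $U\smallsetminus L$ is connected and dense in $U$. So one matrix $M$ works on all of $U$, and Lemma~\ref{l:polar} gives $\innp{M^{-1}\xi,\xi}=0$ on $U$.
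\end{proof}

\subsection*{Characterization of uniqueness}

\begin{theorem}\label{t:main}
Suppose that $3\leq\dim\HH\leq\infty$. The following are equivalent.
\begin{enumerate}
\item\label{t:main:1} Every nonempty finite subset of $U$ has at most one circumcenter.
\item\label{t:main:2} Every tetrahedron has at most one circumcenter.
\item\label{t:main:3} There are two distinct rigid points.
\item\label{t:main:4} $f$ is of quadric type.
\end{enumerate}
Consequently, $R_f$ is empty, a singleton, or all of $U$. If $f$ is not of quadric type, then every point of $U$, with at most one exception, lies on a nondegenerate segment of circumcenters of some tetrahedron.
\end{theorem}
\begin{proof}
\ref{t:main:1}$\Rightarrow$\ref{t:main:2}$\Rightarrow$\ref{t:main:3}: The first implication is trivial, and the second follows from Theorem~\ref{t:rigid}.

\ref{t:main:3}$\Rightarrow$\ref{t:main:4}: Assume that $f$ is normalized and that $0$ and $x\neq0$ are rigid. Let $V$ be a linear subspace with $x\in V$ and $3\leq\dim V<\infty$. Proposition~\ref{p:two} gives a symmetric operator $M_V\neq0$ on $\R\times V\times\R$ whose quadratic form vanishes on $\xi(U\cap V)$. By Lemma~\ref{l:polar}, we can scale it so that $M_V(1,0,0)=(0,0,1)$. By the uniqueness in that lemma, these quadratic forms are compatible under inclusion of subspaces. They therefore define one quadratic form on $\R\times\HH\times\R$. In view of the scaling, we obtain
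\[
(\forall q\in U)\qquad\alpha f(q)^2+2\big(1+b(q)\big)f(q)=a(q),
\]
with $\alpha\in\R$, a linear functional $b$ and a quadratic form $a$. It follows that $a(u)=\lim_k2k^2f(u/k)$ for every $u\in\HH$, so $a$ is continuous by Fact~\ref{f:borel}. On the open set $U\smallsetminus\{0\}$, the function $f$ is continuous and positive. Hence $b$ is continuous there, and so everywhere.

\ref{t:main:4}$\Rightarrow$\ref{t:main:1}: Let $S$ contain two distinct points $p,q$, and put $V:=\aff S$. Choose a finite-dimensional affine subspace $V'\supseteq V$ such that $Q$ is not identically zero on $V'\times\R$. For the corresponding matrix, \eqref{e:sym} gives $\innp{M\xi(p),\xi(q)}\neq0$. Hence $Q$ is not identically zero on $V\times\R$ either, and we may assume that $\HH=V=\R^n$. By Lemma~\ref{l:polar}, $\rank\eta(S)=\rank\xi(S)\geq n+1$. Now apply Proposition~\ref{p:dim}.

The remaining assertions follow from these equivalences and Theorem~\ref{t:rigid}.
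\end{proof}

\subsection*{Stability}
Nonuniqueness occurs only for special tetrahedra, but it also affects the tetrahedra near them. Below, simplices converge vertex by vertex.

\begin{theorem}\label{t:stable}
Suppose that $3\leq\dim\HH\leq\infty$.
\begin{enumerate}
\item\label{t:stable:1} Let $f$ be of quadric type and let $m\geq1$. The affinely independent tuples in $U^{m+1}$ that have a circumcenter in $U$ form an open set, on which the circumcenter is continuous.
\item\label{t:stable:2} Let $S$ be a tetrahedron with more than one circumcenter, and let $x\in\CC(S)\cap U$. Then $S$ is a limit of tetrahedra whose only circumcenter is $x$. It is also a limit of tetrahedra with no circumcenter.
\end{enumerate}
Hence, if $f$ is not of quadric type, the set in \ref{t:stable:1} with $m=3$ is not open, and $\CC$ has no continuous selection on it.
\end{theorem}
\begin{proof}
\ref{t:stable:1}: As in \cite[Proposition~3.6]{OW}, the circumcenters of $\{q_0,\dots,q_m\}$ are the points $q_0+\sum_j\alpha_j(q_j-q_0)$ of $\dom f$ with
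\[
\sum_{j=1}^m\innp{q_i^*-q_0^*,q_j-q_0}\,\alpha_j=\D(q_0,q_i)\qquad(i=1,\dots,m).
\]
The coefficients are continuous in the tuple, because $\nabla f$ is locally bounded and norm-to-weak continuous on $U$ (see \cite[Chapters~16 and~17]{BC}). If a circumcenter lies in the open set $U$, its uniqueness forces the matrix to be invertible. Both claims follow.

\ref{t:stable:2}: Assume that $\HH=\aff S=\R^3$, that $x=0$, that $f$ is normalized, and that $S=\{q_0,\dots,q_3\}\subseteq\Sigma_r$. By \eqref{e:CC}, the four gradients lie in a plane $\Pi$. No three points of the surface $\Sigma_r^*$ are collinear. So $\Pi=\aff\{q_0^*,q_1^*,q_2^*\}$, and $\Pi$ contains no nonempty open subset of $\Sigma_r^*$. An arbitrarily small move of $q_3$ within $\Sigma_r$ therefore makes the gradients affinely independent. By \eqref{e:CC}, the only circumcenter is then $0$.

Next, for small $\varepsilon>0$, replace $q_3$ by the point $p$ with $p^*=(1-\varepsilon)q_3^*+\varepsilon q_0^*$. Then $p^*\in\Pi$ and $p\notin\Sigma_r$. If $\D(z,\cdot)$ is constant on $\{q_0,q_1,q_2\}$, then $\innp{\cdot,z}$ is constant on $\Pi$. So \eqref{e:diff} gives $\D(z,p)-\D(z,q_0)=\D(0,p)-r\neq0$, and there is no circumcenter.

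For the last assertion, Theorem~\ref{t:main} provides a tetrahedron with two circumcenters in $U$. Apply \ref{t:stable:2} to each of them.
\end{proof}

\section{A comparison of kernels}\label{s:examples}

Let $\dim\HH\geq3$. The first three examples realize the three possibilities for $R_f$.

\begin{example}[every point is rigid]
Besides the energy $\frac12\norm{\cdot}^2$, which gives the classical circumcenter, the functions
\[
\sqrt{1+\norm{x}^2},\qquad-\sqrt{1-\norm{x}^2}\ \ (\norm{x}\leq1),\qquad\frac{1+\norm{x}^2}{\innp{e,x}}\ \ (\innp{e,x}>0),
\]
where $e\neq0$, are of quadric type. Their circumcenters are unique and stable, although their Bregman distances are not symmetric.
\end{example}

\begin{example}[exactly one point is rigid]
Let $f=\frac1p\norm{\cdot}^p$ with $p>1$ and $p\neq2$. Then $R_f=\{0\}$. So ``two'' cannot be replaced by ``one'' in Theorem~\ref{t:main}\ref{t:main:3}.
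\end{example}
\begin{proof}
Since $\D(0,q)=(1-\frac1p)\norm{q}^p$ and $\nabla f(q)=\norm{q}^{p-2}q$, formula \eqref{e:ellipsoids} holds at $0$ with $A=\Id$ and $c=0$. The functions $1,s,s^2,s^p,s^{p+1},s^{2p}$ of $s>0$ are linearly independent. So if $Q$ has degree at most two and $Q(su,s^p/p)=0$ for all $s>0$ and all unit vectors $u$, then $Q=0$. Now apply Theorem~\ref{t:main}.
\end{proof}

\begin{example}[no point is rigid]
Let $\HH=\R^n$ and $f(x)=\sum_i\varphi_i(x_i)$. If $x$ is rigid, then $f$ is a quadratic polynomial near $x$. In particular, $R_f=\varnothing$ for all the nonquadratic kernels listed in \cite[Fact~2.8]{OW}: the negative, Fermi--Dirac and Burg entropies, and $-\sum_i\sqrt{x_i}$.
\end{example}
\begin{proof}
Normalizing at $x$ preserves separability. For small $r$, the set $\Sigma_r$ meets both halves of the axis $\R e_i$, and $\nabla f$ maps points of this axis into the axis. By \eqref{e:ellipsoids},
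\[
c(r)\pm\rho(r)Ae_i/\norm{e_i}_A\in\R e_i\qquad(i=1,\dots,n).
\]
So $c(r)=0$ and $A$ is diagonal. Hence $\norm{y}^2_{A^{-1}}=\rho(f^*(y))^2$ for small $y\neq0$. Evaluating at $y_1e_1$, at $y_2e_2$ and at their sum shows that the positive function $\rho^2$ is additive for small arguments, and therefore linear there. Thus $f^*$ is a positive definite quadratic form near $0$, and so is $f$.
\end{proof}

Restricting one of these four kernels to a small closed box preserves separability and the standing assumption. So every neighborhood of every $x\in U$ contains a tetrahedron with a segment of circumcenters through $x$. We end with two tetrahedra that have integer vertices.

\begin{example}
Suppose that $\HH=\R^3$.
\begin{enumerate}
\item\label{ex:KL} If $f(x)=\sum_i(x_i\ln x_i-x_i)$ and $S=\{(1,4,4),(4,1,4),(2,2,2),(2,2,8)\}$, then
\[
\CC(S)=\{(t,t,3/\ln2):t\geq0\}.
\]
\item\label{ex:Burg} If $f(x)=-\sum_i\ln x_i$ and $S=\{(18,3,3),(3,18,3),(3,3,18),(9,9,2)\}$, then
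\[
\CC(S)=\{(t,t,t):t>0\}.
\]
\end{enumerate}
\end{example}
\begin{proof}
Both sets are affinely independent. By Proposition~\ref{p:dim}, it suffices to check that the listed points are equidistant from $S$.

\ref{ex:KL}: Here $\D(x,q)=f(x)-\sum_ix_i\ln q_i+\sum_iq_i$. At $x=(t,t,3/\ln2)$, this equals $f(x)-t\ln4+3$ for every $q\in S$.

\ref{ex:Burg}: Here $\D(x,q)=f(x)+\ln(q_1q_2q_3)+\sum_ix_i/q_i-3$. Every $q\in S$ has $q_1q_2q_3=162$ and $\sum_i1/q_i=13/18$.
\end{proof}

\section{Conclusions}\label{s:conclusions}

Backward Bregman circumcenters are always unique in dimensions one and two. From dimension three on, their uniqueness and their stability each hold exactly for the kernels of quadric type. Any other kernel has at most one rigid point, described by \eqref{e:ellipsoids}, and the standard entropies have none. An iterative method that takes backward circumcenters of four or more points with such a kernel must therefore restrict its configurations or specify a selection, and no selection is continuous.

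\end{document}
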